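# A Short Convergence Proof for the Fast Projected Newton-like Method, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the fast projected Newton-like (FPN) method of Ying, Cardoso, Cai and Palomar for estimating precision matrices under MTP₂ constraints. Their main theorem asserts that the iterates converge to the minimizer, with decreasing objective values, and identify its support in finitely many steps. Read literally, the theorem is false: with the threshold prescribed for partitioning the variables, the iterates can converge to a non-optimal point of a 5 × 5 problem. We give a short proof of the corrected statement. Under the theorem's hypotheses, its conclusions hold for the unchanged algorithm exactly when the thresholds have infinite sum. They hold from every starting point if the threshold is a sufficiently small constant, or if the prescribed formula is applied to each entry separately. In these two cases the convergence is globally linear. The proof rests on a one-line bound for the descent lost in the projection.

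**Keywords:** Two-metric projection, M-matrix, Total positivity, Active-set identification, Linear convergence.

## 1 Introduction

A Gaussian distribution is multivariate totally positive of order two (MTP₂) when its precision matrix has no positive off-diagonal entry. Penalized likelihood estimation of such a matrix is a log-determinant program with sign constraints, for which Ying et al. (2021) introduced the FPN method. Each iteration uses a threshold to select *restricted* entries, sets them to zero, and takes a projected Newton-like step in the remaining *free* entries.

The main result of that paper, its Theorem 4.3, draws three conclusions under strict complementarity: the objective decreases monotonically, the iterates converge to the minimizer, and the free set eventually equals the support of the minimizer. The conference version states these conclusions for the same threshold (Cai et al., 2023, Theorems 4.2 and 4.4).

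Our aim is a simpler proof of this theorem. We do not prove its literal statement, because that statement is false. We make three contributions.

- We prove a single contraction inequality for the optimality gap. For the unchanged algorithm it yields all three conclusions on every run on which they are true, namely the runs whose thresholds have infinite sum.

- The same inequality yields all three conclusions from every starting point, with no further assumption on the problem, for two other thresholds. One is a sufficiently small constant; the authors use a constant in their experiments. The other is an entrywise form of their formula. Both also give a global linear rate.

- We show that a correction cannot be avoided. On one fixed problem, for every admissible choice of parameters, there is a starting point from which the unchanged algorithm converges to the wrong matrix.

Section 2 gives the problem and earlier work, and Section 3 recalls the algorithm. Section 4 states the results and Section 5 concludes. Appendix A contains all proofs, which use no result of the two papers above. The statistical result of Ying et al. (2021, Theorem 4.6) does not involve the algorithm and is not treated here.

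**Notation:** Matrices are real and $p\times p$. We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\|\cdot\|$ is the Frobenius norm. For a set $\mathcal I$ of index pairs, $X_{\mathcal I}$ is the matrix equal to $X$ on $\mathcal I$ and zero elsewhere. The positions of the nonzero entries of $X$ form $\operatorname{supp}(X)$, and $X\oplus Y$ is block diagonal.

## 2 Problem Formulation and Related Work

We state the optimization problem and then describe where the ingredients of the proof come from.

### 2.1 Problem Formulation

Let $S$ be a sample covariance matrix with positive diagonal. Let $\Lambda=(\lambda_{ij})$ be a symmetric matrix of nonnegative weights with zero diagonal, and let $\mathcal E$ be a symmetric set of off-diagonal pairs. Let $\Omega$ consist of the symmetric matrices that are nonpositive off the diagonal and zero on $\mathcal E$. With $A=S-\Lambda$, the weighted $\ell_1$-penalized problem is

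$$
\text{minimize}\quad f(X)=-\log\det X+\langle A,X\rangle\quad\text{over } X\in\Omega,\ X\succ0. \tag{1}
$$

The gradient is $\nabla f(X)=A-X^{-1}$. We assume throughout that

$$
A_{ij}<\sqrt{S_{ii}S_{jj}}\qquad\text{for all } (i,j)\notin\mathcal E,\ i\ne j. \tag{2}
$$

This is automatic for positive weights, and it is necessary for (1) to have a minimizer. Indeed, if it fails at $(i,j)$, put $v=e_i/\sqrt{S_{ii}}-e_j/\sqrt{S_{jj}}$. Then $f\to-\infty$ along the feasible ray $I+tvv^\top$, $t\ge0$.

### 2.2 Related Work

FPN is a two-metric projection method in the sense of Bertsekas (1982), whose method also uses a threshold to prevent stalling near the boundary. The closest proof to ours is that of Ying et al. (2021). It divides the free entries into five classes, introduces an auxiliary diagonal scaling, and examines limit points through the KKT system. We need none of these steps. We retain its bound on the search direction, its way of paying for the zeroing of restricted entries, and its continuity argument for support identification.

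Comparing each variable with its own gradient entry is a known active-set test (Facchinei and Lucidi, 1995). Cristofari et al. (2017) showed that moving the selected variables to their bounds decreases the objective, and built a two-stage algorithm on this fact. Our entrywise rule is an instance of that test.

The analyses of Ying et al. and Cristofari et al. shorten the step until the projection cannot reduce the first-order descent. Wu and Xie (2024) achieve the same effect by rescaling the direction. We allow such a loss and show that it is quadratic in the step size. We have not found this estimate, or our counterexample, in earlier work.

Deriving a linear rate from sufficient decrease and a bound on the optimality gap is classical (Polyak, 1963). Proposition 4.1 is also essentially known (Slawski and Hein, 2015; Lauritzen et al., 2019). Its proof uses their idea of dominating the data entrywise by a positive definite matrix.

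## 3 The Algorithm

Fix $\alpha,\beta\in(0,1)$ and a feasible starting point $X_0$, and let

$$
L=\{X\in\Omega: X\succ0,\ f(X)\le f(X_0)\}.
$$

By Proposition 4.1 below, (1) has a unique minimizer $X^\star$, and there are constants $0<m\le M$ with $mI\preceq X\preceq MI$ on $L$. Fix any such constants. As in Ying et al. (2021), take

$$
c=2(1-\alpha)m^2,\qquad 0<\delta<\min_{(i,j)\in\operatorname{supp}(X^\star)}|X^\star_{ij}|. \tag{3}
$$

We describe one iteration from $X=X_k$, writing $G=\nabla f(X)$.

### 3.1 Restricted and Free Variables

Let $\mathcal N=\{(i,j)\notin\mathcal E: i\neq j,\ G_{ij}<0\}$. The restricted and free sets are

$$
\mathcal I=\mathcal E\cup\{(i,j)\in\mathcal N:|X_{ij}|\le\tau_{ij}\},\qquad \mathcal F=\mathcal I^c. \tag{4}
$$

We consider three rules for the thresholds $\tau_{ij}$.

- **Original rule.** All $\tau_{ij}$ equal
$$\epsilon_k=\min\big(\{\delta\}\cup\{c|G_{ab}|:(a,b)\in\mathcal N,\ |X_{ab}|\le\delta\}\big).$$
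This is equation (14) of Ying et al. (2021).
- **Constant rule.** All $\tau_{ij}$ equal $\delta$. Those authors recommend this in practice and use it in their experiments.
- **Entrywise rule.** Here $\tau_{ij}=\min(\delta,c|G_{ij}|)$. This is the original formula without the minimum over entries.

Under the last two rules we put $\epsilon_k=\delta$. In every case $0<\epsilon_k\le\delta$.

### 3.2 Search Direction and Step Size

Let $\mathcal P_\Omega$ be the projection that replaces by zero the positive off-diagonal entries and the entries in $\mathcal E$. Define

$$
P=(XG_{\mathcal F}X)_{\mathcal F},\quad q=\langle G,P\rangle,\quad r=\langle G,X_{\mathcal I}\rangle,\quad X(\gamma)=\mathcal P_\Omega(X_{\mathcal F}-\gamma P). \tag{5}
$$

The next iterate is $X_{k+1}=X(\gamma)$ for the first $\gamma\in\{1,\beta,\beta^2,\dots\}$ such that

$$
X(\gamma)\succ0\quad\text{and}\quad f(X(\gamma))\le f(X)-\alpha(\gamma q+r). \tag{6}
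$$

## 4 Theoretical Results

We first state the convergence theorem, and then show that its condition on the original thresholds cannot be removed.

### 4.1 Convergence Analysis

The following proposition is proved in Appendix A.1.

**Proposition 4.1.** *The set $L$ is convex and compact, and the eigenvalues of its elements lie in an interval $[m,M]\subset(0,\infty)$. Problem (1) has a unique minimizer $X^\star$.*

Write $\Delta(X)=f(X)-f(X^\star)$. The next assumption is the strict complementarity hypothesis of the original theorem.

**Assumption 4.2.** $[\nabla f(X^\star)]_{ij}<0$ whenever $X^\star_{ij}=0$ and $(i,j)\notin\mathcal E$.

**Theorem 4.3.** *There are constants $\rho,\delta_0>0$, independent of $\delta$ and $k$, with the following property. Run FPN from $X_0$ with any of the three rules. For the constant rule, suppose that Assumption 4.2 holds and $\delta\le\delta_0$.*

*(a) Every line search terminates, and*

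$$
\Delta(X_{k+1})\le(1-\rho\epsilon_k)\,\Delta(X_k). \tag{7}
$$

*In particular, $f(X_{k+1})<f(X_k)$ unless $X_k=X^\star$.*

*(b) If $\sum_k\epsilon_k=\infty$, then $X_k\to X^\star$. Under the constant and entrywise rules this is always the case, and the convergence is linear.*

*(c) If $X_k\to X^\star$ and Assumption 4.2 holds, then the free set equals $\operatorname{supp}(X^\star)$ for all large $k$, and $\inf_k\epsilon_k>0$.*

Theorem 4.3 is proved in Appendix A.2. Under Assumption 4.2, it gives every conclusion of the original theorem for the entrywise rule and for the constant rule with small $\delta$. For the original rule, (b) and (c) together show that those conclusions hold **if and only if** $\sum_k\epsilon_k=\infty$. With the entrywise rule, convergence does not require Assumption 4.2.

### 4.2 Necessity of the Correction

**Theorem 4.4.** *Let $p=5$, $\mathcal E=\emptyset$ and $S=I_3\oplus\left(\begin{smallmatrix}3&2\\2&3\end{smallmatrix}\right)$. Let $\lambda_{12}=\lambda_{21}=4$, and let all other off-diagonal weights be $1$. Then Assumption 4.2 holds. For all $\alpha,\beta\in(0,1)$ and every $\delta$ as in (3), there is a feasible starting point from which FPN with the original rule converges to a matrix other than $X^\star$, whichever admissible $m$ is used.*

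Theorem 4.4 is proved in Appendix A.3. One gradient entry tends to zero and drags the common threshold down with it. An unrelated entry then approaches the boundary without ever becoming restricted, and it forces the step sizes to decay geometrically.

The gap in the proof of Ying et al. (2021) occurs after their equation (65). A step-size bound containing the factor $\epsilon_k$ is asserted there to stay away from zero, although no lower bound on $\epsilon_k$ has been established.

**Remark 4.5.** We follow the line search in Section 3.3 of Ying et al. (2021). Their pseudocode increments its counter before the test, which turns $\gamma q$ into $\beta\gamma q$ in (6). Both theorems hold under that reading by the same proofs, with $\beta\rho$ in place of $\rho$.

## 5 Conclusions

The convergence of FPN reduces to the contraction inequality (7), which also shows what the threshold must provide. A small constant threshold and the entrywise threshold give global linear convergence. The original threshold can collapse and stall the method. Our counterexample uses specially constructed starting points. It makes no claim about typical ones, and it does not concern the constant rule used in the reported experiments.

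## A Proofs

Sections A.1 and A.2 form the complete convergence proof. Section A.3 constructs the counterexample.

### A.1 Proof of Proposition 4.1

Put $d_i=\sqrt{S_{ii}}$. By (2), there is $t\in[0,1)$ with $A_{ij}\le t\,d_id_j$ for all off-diagonal $(i,j)\notin\mathcal E$. The matrix $B=t\,dd^\top+(1-t)\operatorname{diag}(d_i^2)$ has the same diagonal as $A$, and $B\succeq\mu I$ for some $\mu>0$. For feasible $X$, the sign constraints give $\langle A,X\rangle\ge\langle B,X\rangle\ge\mu\operatorname{tr}X$. Hence

$$
f(X)\ge\sum_i(\mu x_i-\log x_i),
$$

where the $x_i$ are the eigenvalues of $X$. The function $\mu x-\log x$ is bounded below and tends to $+\infty$ at both ends of $(0,\infty)$. So the eigenvalues on $L$ lie in a compact subinterval of $(0,\infty)$. Since $f$ is continuous and strictly convex, $L$ is compact and convex and contains exactly one minimizer. ∎

### A.2 Proof of Theorem 4.3

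The Hessian $X^{-1}\otimes X^{-1}$ has eigenvalues in $[M^{-2},m^{-2}]$ on $L$. Thus, for $X,Y\in L$,

$$
\frac{\|Y-X\|^2}{2M^2}\le f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle\le\frac{\|Y-X\|^2}{2m^2}. \tag{8}
$$

Fix $X\in L$ and use the notation of Section 3. By (4), $r=\sum_{\mathcal I}|G_{ij}||X_{ij}|\ge0$ and $\langle G_{\mathcal I},X^\star\rangle\ge0$. Also $q=\|X^{1/2}G_{\mathcal F}X^{1/2}\|^2$, so

$$
m^2\|G_{\mathcal F}\|^2\le q,\qquad \|P\|^2\le M^2q. \tag{9}
$$

The left inequality in (8), with $Y=X^\star$, now bounds the optimality gap:

$$
\Delta(X)\le r+\|G_{\mathcal F}\|\,\|X-X^\star\|-\frac{\|X-X^\star\|^2}{2M^2}
\le r+\frac{M^2}{2}\|G_{\mathcal F}\|^2\le\frac{M^2}{m^2}(q+r). \tag{10}
$$

It remains to bound the step size from below.

**Lemma A.1.** *Let $0<\kappa\le c$ and $h=(1-\alpha)\beta\kappa/(4M^2)$. Suppose that*

$$
\text{(i)}\ \ |X_{ij}|\ge\kappa|G_{ij}|\ \text{ on }\mathcal N\cap\mathcal F,\qquad
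\text{(ii)}\ \ \|X_{\mathcal I}\|^2\le c\,(r+hq/2).
$$

*Then the line search stops at some $\gamma\ge h$.*

*Proof.* Since $h/\beta<1$, the interval $[h,h/\beta]$ contains a trial step. We show that every $\gamma$ in this interval satisfies (6). Write

$$
D:=X(\gamma)-X=-X_{\mathcal I}-\gamma P-C, \tag{11}
$$

where $C$ is the part removed by the projection. That is, $C_{ij}=\max(X_{ij}-\gamma P_{ij},0)$ at free off-diagonal positions, and $C_{ij}=0$ elsewhere.

If $C_{ij}>0$, then $|X_{ij}|+C_{ij}=\gamma|P_{ij}|$. If also $G_{ij}<0$, then (i) gives the key estimate

$$
\kappa\,|G_{ij}|\,C_{ij}\le|X_{ij}|\,C_{ij}\le\gamma^2P_{ij}^2 .
$$

Summing yields $-\langle G,C\rangle\le\gamma^2\|P\|^2/\kappa$. Moreover $|D_{ij}|\le\gamma|P_{ij}|$ on $\mathcal F$, so $\|D\|^2\le\|X_{\mathcal I}\|^2+\gamma^2\|P\|^2$. Using (9) and $\kappa\le2m^2$, and then (ii) and $h\le\gamma\le h/\beta$, we obtain

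$$
\begin{aligned}
\langle G,D\rangle+\frac{\|D\|^2}{2m^2}
&\le-(\gamma q+r)+\frac{2M^2\gamma^2}{\kappa}\,q+\frac{\|X_{\mathcal I}\|^2}{2m^2}\\
&\le-(\gamma q+r)+(1-\alpha)\frac{\gamma q}{2}+(1-\alpha)\Big(r+\frac{\gamma q}{2}\Big)
=-\alpha(\gamma q+r).
\end{aligned}\tag{12}
$$

To apply (8), we check that the step stays in $L$. If $\gamma q+r=0$, then $D=0$ by (9) and (ii), and (6) holds. Otherwise, let $t$ be the largest number in $[0,1]$ with $X+tD\in L$. The segment from $X$ to $X+D$ lies in $\Omega$, and $\langle G,D\rangle<0$ by (12), so $t>0$. By (8), (12) and $t^2\le t$,

$$
f(X+tD)\le f(X)-t\alpha(\gamma q+r)<f(X_0).
$$

If $t<1$, continuity would allow a larger $t$. Hence $t=1$, which gives (6). ∎

*Proof of (a).* Suppose that $X=X_k\in L$. Choose $\Gamma\ge M/c$ bounding the absolute values of all gradient entries on $L$, and set $\kappa=\epsilon_k/\Gamma$. Since $\epsilon_k\le\delta<M$, we have $\kappa\le c$. Each of the three rules satisfies $\tau_{ij}\ge\kappa|G_{ij}|$, which gives (i).

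If every restricted entry satisfies $|X_{ij}|\le c|G_{ij}|$, then $\|X_{\mathcal I}\|^2\le cr$, which gives (ii). By definition, this is always the case under the original and entrywise rules.

Under the constant rule, a restricted entry may instead satisfy $c|G_{ij}|<|X_{ij}|\le\delta$. Consider the continuous function

$$
\psi(Y)=\min_{(a,b)\notin\mathcal E}\big(|Y_{ab}|+|[\nabla f(Y)]_{ab}|\big).
$$

Assumption 4.2 gives $\psi(X^\star)>0$. The compact set $\{Y\in L:\psi(Y)\le\psi(X^\star)/2\}$ therefore omits $X^\star$, and $\Delta\ge\sigma$ on it for some $\sigma>0$. Since $\psi(X)\le\delta(1+1/c)$, the point $X$ lies in this set when $\delta$ is small. Then (10) gives

$$
c\,(r+hq/2)\ge \frac{ch}{2}(q+r)\ge\frac{c\,m^2\sigma}{2M^2}\,h .
$$

The right side is a fixed positive multiple of $\delta$, whereas $\|X_{\mathcal I}\|^2\le p^2\delta^2$. So (ii) holds for $\delta\le\delta_0$, with $\delta_0$ independent of $X$.

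Lemma A.1 thus applies in every case. Hence $X_{k+1}\in L$, and by (6) and (10),

$$
\Delta(X_k)-\Delta(X_{k+1})\ge\alpha h(q+r)\ge\frac{\alpha hm^2}{M^2}\Delta(X_k)=\rho\epsilon_k\Delta(X_k),
\qquad \rho=\frac{\alpha(1-\alpha)\beta m^2}{4M^4\Gamma}.
$$

Induction on $k$ proves (a).

*Proof of (b).* Optimality gives $\langle\nabla f(X^\star),X_k-X^\star\rangle\ge0$. By (8) and (7),

$$
\|X_k-X^\star\|^2\le2M^2\Delta(X_k)\le2M^2\Delta(X_0)\exp\Big(-\rho\sum_{j<k}\epsilon_j\Big).
$$

*Proof of (c).* By (3), for large $k$ the entries of $X_k$ on $\operatorname{supp}(X^\star)$ exceed $\delta$ in absolute value. They are therefore free, and they do not enter the minimum in the original rule.

At every other position outside $\mathcal E$, Assumption 4.2 gives $[\nabla f(X_k)]_{ij}\le-b$ for some fixed $b>0$ and all large $k$. Thus $\epsilon_k$ and the thresholds at these positions are eventually at least $\min(\delta,cb)$. The entries at these positions tend to zero, so they are eventually restricted. Finally, every $\epsilon_k$ is positive, so $\inf_k\epsilon_k>0$. ∎

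### A.3 Proof of Theorem 4.4

The matrix $A=S-\Lambda$ has diagonal blocks

$$
A_1=\begin{pmatrix}1&-4&-1\\-4&1&-1\\-1&-1&1\end{pmatrix},\qquad A_2=\begin{pmatrix}3&1\\1&3\end{pmatrix},
$$

and all its other entries are $-1$. At the feasible matrix $I_3\oplus A_2^{-1}$, the gradient vanishes on the support and is negative elsewhere. By convexity this matrix is $X^\star$, and Assumption 4.2 holds.

Put $\hat A=A_1\oplus A_2$. For symmetric $X\succ0$ with the same block structure, define

$$
K(X)=\hat A-X^{-1},\qquad Q(X)=XK(X)X=X\hat AX-X.
$$

The gradient at $X$ equals $K(X)$ inside the blocks and $-1$ outside them. Both $Q(X)$ and $\langle K(X),Q(X)\rangle=\operatorname{tr}\big((X\hat A-I)^2\big)$ are polynomial in $X$. We construct a convergent sequence and then verify that the algorithm follows it.

**The limit.** For $s,g>0$, let

$$
\bar X=\begin{pmatrix}1&0&-1\\0&1&-1\\-1&-1&2+s\end{pmatrix}\oplus(A_2+gI_2)^{-1}.
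$$

This matrix is feasible and differs from $X^\star$. The inverse of its first block is $\operatorname{diag}(1,1,0)+\mathbf 1\mathbf 1^\top/s$, where $\mathbf 1=(1,1,1)^\top$. Write $\bar K=K(\bar X)$, $\bar Q=Q(\bar X)$ and $\bar q=\langle\bar K,\bar Q\rangle>0$. The second block of $\bar K$ is $-gI_2$, and

$$
\bar K_{12}=-4-1/s,\qquad \bar K_{13}=\bar K_{23}=-1-1/s,\qquad \bar Q_{12}=-1.
$$

Choose $g$ so large that $\bar X_{45}=-1/((3+g)^2-1)$ lies in $(-\delta,0)$. Choose an integer $\ell\ge1$ with $\theta:=\beta/(1-\beta^\ell)<1$. Since $\bar q$ stays bounded as $s\downarrow0$, we can choose $s$ so small that

$$
2(1-\theta)(4+1/s)>\bar q. \tag{13}
$$

**The sequence.** Let $\gamma_k=\beta^{\ell k}$, so that $\sum_{j\ge k}\gamma_j=\theta\gamma_k/\beta$. Consider the equations

$$
X_k=\bar X+\sum_{j\ge k}\gamma_j\,Q(X_j),\qquad k\ge k_0,
$$

for sequences of symmetric block diagonal matrices in the closed unit ball about $\bar X$. The polynomial $Q$ is bounded and Lipschitz on this ball. For large $k_0$, the right side therefore maps this space of sequences into itself and is a contraction in the supremum norm. Its fixed point satisfies

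$$
X_{k+1}=X_k-\gamma_kQ(X_k),\qquad X_k\to\bar X,\qquad [X_k]_{12}=-(\theta+o(1))\,\gamma_k/\beta. \tag{14}
$$

In particular, $X_k$ is feasible for large $k$.

**The threshold.** Write $K_k=K(X_k)$ and $u_k=[K_k]_{45}$, so $u_k\to0$. Inverting $X_{k+1}=X_k(I-\gamma_kK_kX_k)$ gives

$$
K_{k+1}=(1-\gamma_k)K_k-\gamma_k^2K_kX_kK_k+O(\gamma_k^3).
$$

Hence

$$
u_{k+1}=(1-\gamma_k)u_k+w_k\gamma_k^2,\qquad w_k\to-g^2\bar X_{45}>0.
$$

If $u_k\ge0$ for some large $k$, then $u_j\ge u_{k+1}\prod_{i>k}(1-\gamma_i)>0$ for all $j>k$, contradicting $u_j\to0$. So $u_k<0$ for large $k$. The recurrence also gives $u_{k+1}-u_k=o(\gamma_k)$, and summing the tail gives $u_k=o(\gamma_k)$.

For large $k$, the pair $(4,5)$ therefore enters the minimum in the original rule at $X_k$. Whatever the starting point, $X^\star\in L$ forces $m\le1$, and so $c\le2$. The threshold at $X_k$ is thus at most $2|u_k|=o(\gamma_k)$.

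By (14), all entries inside the blocks are then free. The entries outside the blocks are zero and have gradient $-1$, so they are restricted. Consequently, at $X_k$ the algorithm has $P=Q(X_k)$, $r=0$ and $q=\bar q+o(1)$.

**The line search.** Consider a trial step $\gamma\ge\gamma_k/\beta$ at $X_k$, with $C$ as in (11). By (14),

$$
C_{12}\ge[X_k]_{12}-\gamma P_{12}\ge\gamma\,(1-\theta+o(1)),
$$

uniformly in $\gamma$. All off-diagonal entries of $G=\nabla f(X_k)$ are negative, so (13) gives, for large $k$,

$$
\langle G,X(\gamma)-X_k\rangle\ge-\gamma q+2|G_{12}|C_{12}
\ge\gamma\big(2(1-\theta)(4+1/s)-\bar q+o(1)\big)>0.
$$

Either $X(\gamma)$ is not positive definite, or convexity gives $f(X(\gamma))>f(X_k)$. Every trial step larger than $\gamma_k$ is therefore rejected.

The trial step $\gamma_k$ produces the feasible matrix $X_{k+1}$, and

$$
f(X_{k+1})=f(X_k)-\gamma_kq+O(\gamma_k^2).
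$$

Since $\alpha<1$ and $q\to\bar q>0$, this step is accepted for large $k$.

Started at $X_{k_1}$ for a sufficiently large $k_1$, the algorithm thus generates $(X_k)_{k\ge k_1}$, which converges to $\bar X\ne X^\star$. ∎

## References

D. P. Bertsekas. Projected Newton methods for optimization problems with simple constraints. *SIAM Journal on Control and Optimization*, 20(2):221–246, 1982.

J.-F. Cai, J. V. de M. Cardoso, D. P. Palomar, and J. Ying. Fast projected Newton-like method for precision matrix estimation under total positivity. In *Advances in Neural Information Processing Systems*, volume 36, 2023.

A. Cristofari, M. De Santis, S. Lucidi, and F. Rinaldi. A two-stage active-set algorithm for bound-constrained optimization. *Journal of Optimization Theory and Applications*, 172(2):369–401, 2017. arXiv:1607.08498.

F. Facchinei and S. Lucidi. Quadratically and superlinearly convergent algorithms for the solution of inequality constrained minimization problems. *Journal of Optimization Theory and Applications*, 85(2):265–289, 1995.

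S. Lauritzen, C. Uhler, and P. Zwiernik. Maximum likelihood estimation in Gaussian models under total positivity. *The Annals of Statistics*, 47(4):1835–1863, 2019.

B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878, 1963.

M. Slawski and M. Hein. Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra and its Applications*, 473:145–179, 2015.

H. Wu and Y. Xie. A study on two-metric projection methods. arXiv:2409.05321, 2024.

J. Ying, J. V. de M. Cardoso, J.-F. Cai, and D. P. Palomar. Fast projected Newton-like method for precision matrix estimation with nonnegative partial correlations. arXiv:2112.01939, version of December 2021.
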